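\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ob}{\mathcal O}

\begin{document}

\title{Noise entropy decides when unstable linear systems admit sublinear regret under i.i.d.\ measurement noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online control of a linear system with time-varying, smooth and strongly convex costs, and measure regret against the optimal steady states. The system is controllable, observable, known exactly and free of process noise, but it may be unstable. The measurement noise is independent across sensors and i.i.d.\ in time, with zero mean and variance at most $\sigma^2$. Its laws are otherwise arbitrary. We show that the expected regret can be made sublinear, up to the usual path length term, if and only if every eigenvector with eigenvalue outside the unit circle is seen by a sensor whose noise has differential entropy $-\infty$. One controller, which does not know the noise laws, succeeds whenever any controller does. The main step is an estimation bound that needs no encoder. If each such eigenvector is seen by a sensor with Shannon capacity at least $\Gamma$ at signal power $P$, then the asymptotic mean square error is at most of order $P+\sigma^2\exp(-\gamma\Gamma)$, with constants that depend only on the system. An example shows that the exponential term cannot be dropped. If the laws are known, the noise of these sensors has information dimension below one, and no eigenvalue lies on the unit circle, then the noise adds only a constant to the regret.
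\end{abstract}

\section{INTRODUCTION}
An online controller has to keep a system near the steady state that is optimal for a changing cost, although each cost is disclosed only after the input has been chosen. For known linear systems with exact measurements, the resulting regret can be bounded through the path length of the optimal steady states, compare \cite{Li2019}. Nonhoff and M\"uller \cite{NM} proved that much of this survives noisy sensing. If the system is Schur stable, has no process noise and is described by exact data, then arbitrary measurement noise can be recovered asymptotically, and it adds only a constant to the regret. Their estimation error evolves with the open-loop dynamics, so the argument needs stability. For unstable systems they use a linear prestabilizing feedback, obtain a bound that is linear in the horizon, and regard this as the natural price of feeding the noise back \cite[Remark~2]{NM}. Later bounds for constrained systems also contain the accumulated size of the noise \cite{NDM}. The sublinear bounds of nonstochastic control \cite{Simchowitz} are relative to the best linear controller, which pays the same price. We determine when this price has to be paid.

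Information theory supplies a necessary condition. An unstable mode magnifies the unknown digits of the initial state, and the measurements must reveal these digits as fast as they appear \cite{Nair,Tatikonda}. See \cite{Li2026} for a version in which the channel is a given sensor. Sufficient conditions for general channels place an encoder between the system and the channel \cite{Sahai,Matveev}, while for Gaussian noise linear feedback can meet the bound \cite{Braslavsky}. Our problem has no encoder, and the noise need not be Gaussian. The controller cannot act as an encoder either, since its inputs only add a known signal to the output.

The same question arises for time series. Eliminating the state from the measurements leaves a moving average of the noise, which is nonminimum phase if the system is unstable. Kanter \cite{Kanter} and Shepp, Slepian and Wyner \cite{SSW} bounded the nonlinear prediction error of such a process from below through the entropy of the noise, and \cite{SSW} computed it in examples. We know of no converse that covers all noise laws. The difficulty is that low entropy can come from faint structure spread over arbitrarily fine scales. For irregular laws, even the accuracy with which two given shifts can be told apart may be unattainable by any estimator \cite{Compton}.

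We make four contributions. Throughout, the system is known and has no process noise, as in \cite{NM}. Unlike \cite{NM}, we take the noise to be independent across sensors and i.i.d.\ in time, with zero mean and finite variance. First, we bound the achievable estimation error by the capacities of the sensors, with constants that do not depend on the noise laws (Theorem~\ref{thm:est}). This is the main new step. Second, we deduce that sublinear regret and asymptotic recovery of the noise are both equivalent to one condition: every unstable eigenvector is seen by a sensor with noise entropy $-\infty$ (Theorem~\ref{thm:iff}). The controller need not know the laws. Third, we extend the constant noise term of \cite{NM} to unstable systems without eigenvalues on the unit circle, for known laws of information dimension below one (Theorem~\ref{thm:regret}). Fourth, we show that, without an encoder, no finite capacity at power $P$ guarantees an error of order $P$ (Proposition~\ref{prop:sharp}).

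Section~\ref{sec:setting} fixes the model and Section~\ref{sec:algo} describes the controller. Section~\ref{sec:results} states the results, Section~\ref{sec:example} works out a scalar example, and Section~\ref{sec:concl} lists open questions. The two longer proofs form the appendix.

Several tools are borrowed. The tracking analysis follows \cite{NM}, and the lower bound is the classical information argument. The proof of Theorem~\ref{thm:est} uses smoothed Fisher information \cite{Gupta}, a dyadic analogue of de Bruijn's identity, a fixed point iteration like the one for Lewis weights \cite{CohenPeng}, Le Cam's discretized one-step estimator \cite[Section~5.7]{vdV}, and an entropy decrement similar to the pinning lemma \cite{Montanari}.

\textit{Notation:} We write $\norm\cdot$ for the Euclidean and spectral norms, $\norm\cdot_F$ for the Frobenius norm, $M^\dagger$ for the pseudoinverse, and $z_{[a:b]}$ for the stack of $z_a,\dots,z_b$. Logarithms are natural. The symbols $H$, $I$ and $\mathrm{KL}$ denote Shannon entropy, mutual information and relative entropy. For a law of finite variance, the differential entropy is $h=-\int f\log f\in[-\infty,\infty)$ if there is a density $f$, and $h=-\infty$ otherwise. We use the standard properties of these quantities \cite{PW}. In particular, $I$ and $\mathrm{KL}$ are lower semicontinuous under weak convergence, $\int(\sqrt f-\sqrt g)^2\le \mathrm{KL}(f\|g)$, and convolution does not increase the Fisher information $\int f'^2/f$.

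\section{SETTING}\label{sec:setting}
The system is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad \tilde y_t=y_t+e_t,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$ and $y_t\in\R^p$. The initial state is unknown and satisfies $\norm{x_0}\le1$. With $z_t=(u_t,y_t)$, the cost at time $t$ is $L_t(z_t)$. A controller computes $u_t$ from $\tilde y_{[0:t-1]}$, from $L_0,\dots,L_{t-1}$, and possibly from an independent random seed.

\begin{assumption}\label{as:sys}
The matrices in \eqref{eq:sys} are known, $(A,B)$ is controllable, and $(A,C)$ is observable.
\end{assumption}

The exact data assumed in \cite{NM} provide this knowledge. By the fundamental lemma \cite{Willems}, a noise-free trajectory with sufficiently exciting input determines a minimal realization. We do not assume stability. An eigenvalue and its complex eigenvectors are called \emph{unstable} if the eigenvalue has modulus greater than one. Sensor $i$ \emph{sees} a vector $v$ if $C_iv\neq0$, where $C_i$ is the $i$th row of $C$.

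\begin{assumption}\label{as:cost}
The sequence $(L_t)$ is deterministic. Each $L_t$ is $\alpha_z$-strongly convex and $l_z$-smooth, and $\norm{\nabla L_t(0)}\le L_z$.
\end{assumption}

\begin{assumption}\label{as:noise}
The entries $e_{t,i}$ are independent. The law $\mu_i$ of $e_{t,i}$ does not depend on $t$ and has mean zero and variance at most $\sigma^2$, where $\sigma>0$.
\end{assumption}

Let $\mathcal Z$ be the subspace of pairs $z=(u,y)$ such that $x=Ax+Bu$ and $y=Cx+Du$ for some $x$. By observability this $x$ is unique, and we write $x=\Pi z$. The optimal steady state is $\zeta_t=\arg\min_{z\in\mathcal Z}L_t(z)$. As in \cite{NM}, the regret and the path length are
\[
\mathcal R_T=\sum_{t=0}^T\big(L_t(z_t)-L_t(\zeta_t)\big),\qquad V_T=\sum_{t=1}^T\norm{\zeta_t-\zeta_{t-1}}.
\]
We measure the quality of a sensor by viewing it as a communication channel.

\begin{definition}
The \emph{capacity} of a law $\mu$ at power $P$ is
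\[
\Gamma_\mu(P)=\sup\big\{I(W;W+e):\ e\sim\mu,\ W\text{ independent of }e,\ \E W^2\le P\big\}.
\]
The \emph{bottleneck capacity} of \eqref{eq:sys} is
\[
\Gamma_*(P)=\min_v\ \max_{i:\,C_iv\ne0}\Gamma_{\mu_i}(P),
\]
where $v$ ranges over the unstable eigenvectors. If there are none, $\Gamma_*=\infty$. The upper \emph{information dimension} \cite{Renyi} of $\mu$ is $\dim\mu=\limsup_{\tau\to0}H(\lfloor e/\tau\rfloor)/\log(1/\tau)$.
\end{definition}

The function $\Gamma_\mu$ is nondecreasing and concave. Its behavior near zero is governed by the entropy.

\begin{lemma}\label{lem:cap}
Let $\mu$ have finite variance. Then $\Gamma_\mu(P)\ge\frac12\log P-h(\mu)$ for all $P>0$. If $h(\mu)>-\infty$, then $\Gamma_\mu(P)\to0$ as $P\to0$.
\end{lemma}
\begin{proof}
For $W$ independent of $e\sim\mu$,
\begin{equation}\label{eq:cont}
h(e+W)\to h(e)\quad\text{as }\E W^2\to0.
\end{equation}
Indeed, $h(e+W)\ge h(e)$. The reverse inequality in the limit follows from lower semicontinuity and the identity $h(X)=\frac12\log2\pi+\frac12\E X^2-\mathrm{KL}(X\|\mathcal N(0,1))$. If $h(\mu)$ is finite, then $I(W;W+e)=h(e+W)-h(e)$. This gives the second claim and, for Gaussian $W$, the first. If $h(\mu)=-\infty$, apply the first claim to $\mu*\mathcal N(0,\tau^2)$, whose capacity is at most that of $\mu$, and let $\tau\to0$.
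\end{proof}

\section{ALGORITHM}\label{sec:algo}
The controller combines a projected gradient step with a stabilizing feedback. Its state estimate is a deadbeat estimate plus a nonlinear correction.

Let $\Ob_w$ be the stack of $C,CA,\dots,CA^{w-1}$. For a window length $w$ with $n\le w\le t$, subtract from $\tilde y_{[t-w:t-1]}$ the response to the inputs $u_{[t-w:t-1]}$. What remains is $v_t^w=\Ob_wx_{t-w}+e_{[t-w:t-1]}$. The controller can therefore compute the \emph{residual}
\[
s_t^w=(I-\Ob_w\Ob_w^\dagger)v_t^w=(I-\Ob_w\Ob_w^\dagger)e_{[t-w:t-1]}.
\]
At time $t+n$ it can compute $\check x_t=\Ob_n^\dagger v_{t+n}^n$. Propagating $\check x_{t-n}$ through \eqref{eq:sys} gives an estimate $\bar x_t$ that is available at time $t$. We have
\begin{equation}\label{eq:deadbeat}
\check x_t=x_t+\Ob_n^\dagger e_{[t:t+n-1]},\qquad \bar x_t=x_t+\xi_t,\qquad \xi_t=A^n\Ob_n^\dagger e_{[t-n:t-1]}.
\end{equation}
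The smallest mean square error that a correction based on $s_t^w$ can achieve is
\[
\varepsilon_w=\E\norm{\xi_t-\E[\xi_t\mid s_t^w]}^2 .
\]
It does not depend on $t$, on $x_0$ or on the inputs. Since $s_t^w$ is a function of $s_t^{w+1}$, the sequence $\varepsilon_w$ is nonincreasing. We denote its limit by $\varepsilon_\infty$.

If the noise laws are unknown, the correction is learned from a fixed dictionary $(w_j,g_j)_{j\ge1}$. Here $n\le w_j\le n+j$, the map $g_j:\R^{pw_j}\to\R^n$ is Lipschitz with $\norm{g_j}\le j$, and $(w_1,g_1)=(n,0)$. For each $w\ge n$, we require that the maps with window $w$ approximate every continuous compactly supported map uniformly. Such a dictionary exists by separability.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\underline{Algorithm 1: Output Feedback with Residual Correction}

\smallskip
Choose $K$ such that $A+BK$ is Schur. Apply $u_t=0$ for $t<n$ and set $z^s_{n-1}=0$. For $t\ge n$:
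\begin{enumerate}
\item Estimate the state by one of two variants.

(a) Known laws: $\hat x_t=\bar x_t-\E[\xi_t\mid s_t^t]$.

(b) Unknown laws: $\hat x_t=\bar x_t-g_j(s_t^{w_j})$. Here $j=1$ if $t/3<2n+t^{1/8}$. Otherwise $j$ is the first minimizer over $j\le t^{1/8}$ of
\begin{equation}\label{eq:erm}
\sum_{t/3\le k\le 2t/3}\norm{\bar x_k-g_j(s_k^{w_j})-\check x_k}^2 .
\end{equation}
\item Set $z_t^s=(u_t^s,y_t^s)=\operatorname{proj}_{\mathcal Z}\big(z^s_{t-1}-l_z^{-1}\nabla L_{t-1}(z^s_{t-1})\big)$.
\item Apply $u_t=u_t^s+K(\hat x_t-\Pi z_t^s)$.
\end{enumerate}}}
\medskip

In both variants, the error $\delta_t=\hat x_t-x_t$ is a function of the noise alone. In variant~(a), $\E\delta_t=0$ and $\E\norm{\delta_t}^2=\varepsilon_t$. Variant~(b) validates each correction against later measurements and is asymptotically as good.

\begin{lemma}\label{lem:learn}
Under Assumptions~\ref{as:sys} and~\ref{as:noise}, variant~(b) satisfies $\E\norm{\delta_t}^2\to\varepsilon_\infty$ and $\E\delta_t\to0$.
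\end{lemma}
\begin{proof}
Put $R_j=\E\norm{\xi_t-g_j(s_t^{w_j})}^2$. Continuous compactly supported maps are dense in $L^2$ of every Borel probability measure, so $\inf_jR_j=\varepsilon_\infty$.

Subtract $\norm{\bar x_k-\check x_k}^2$ from each term of \eqref{eq:erm}, which does not change the minimizer. By \eqref{eq:deadbeat}, $\check x_k-x_k$ has mean zero and is independent of $(\xi_k,s_k^{w_j})$. Hence each new term has mean $R_j-R_1$. Its standard deviation is $O(j^2)$, and terms more than $2n+j$ steps apart are independent. The average thus deviates from $R_j-R_1$ by $O(j^{5/2}t^{-1/2})$ in $L^1$. The sum of these deviations over $j\le t^{1/8}$ is $O(t^{-1/16})$, so the selected index $j_t$ satisfies $\E R_{j_t}\to\varepsilon_\infty$.

The index $j_t$ is independent of the noise in the current window, so $\E\norm{\delta_t}^2=\E R_{j_t}$. Finally, $\norm{\E[\xi_t-g_j(s_t^{w_j})]}^2\le R_j-\varepsilon_\infty$, because adding this mean to $g_j$ gives another correction. Therefore $\E\delta_t\to0$.
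\end{proof}

\section{THEORETICAL RESULTS}\label{sec:results}
We begin with the estimation error.

\begin{theorem}\label{thm:est}
Let Assumptions~\ref{as:sys} and~\ref{as:noise} hold.
\begin{enumerate}
\item[(i)] There are $c_1,\gamma>0$, depending only on $(A,C)$, such that
\begin{equation}\label{eq:main}
\varepsilon_\infty\le c_1\big(P+\sigma^2\exp(-\gamma\,\Gamma_*(P))\big)\qquad\text{for all }P>0.
\end{equation}
\item[(ii)] If $A$ has no eigenvalue on the unit circle and every unstable eigenvector is seen by a sensor with $\dim\mu_i<1$, then $\sum_{w\ge n}\varepsilon_w<\infty$.
\end{enumerate}
\end{theorem}

Appendix~A contains the proof. No density, smoothness or shape condition is imposed on the laws. For instance, if $h(\mu_i)\le\log\sigma-\Lambda$ for all $i$, then Lemma~\ref{lem:cap} with $P=\sigma^2\exp(-\Lambda)$ shows that $\varepsilon_\infty/\sigma^2$ is exponentially small in $\Lambda$. The estimation error enters the regret as follows.

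\begin{theorem}\label{thm:regret}
Let Assumptions~\ref{as:sys}--\ref{as:noise} hold. There is a constant $c_2$, depending only on the system, $K$, $\alpha_z$, $l_z$ and $L_z$, such that both variants of Algorithm~1 satisfy
\[
\E\mathcal R_T\le c_2(1+V_T+\varepsilon_\infty T)+o(T),
\]
uniformly in $x_0$ and in the cost sequence. Under the conditions of Theorem~\ref{thm:est}(ii), variant~(a) satisfies $\E\mathcal R_T\le c_2(1+V_T)+c_e$ with $c_e=c_2\sum_w\varepsilon_w<\infty$.
\end{theorem}
\begin{proof}
Since $0\in\mathcal Z$, strong convexity gives $\norm{\zeta_t}\le L_z/\alpha_z$. The projected gradient step is a contraction:
\[
\norm{z_t^s-\zeta_{t-1}}\le(1-\alpha_z/l_z)\norm{z_{t-1}^s-\zeta_{t-1}}.
\]
Hence $z^s_t$ is bounded, and the sums up to $T$ of $\norm{z^s_t-\zeta_t}$ and of $\norm{z^s_t-z^s_{t-1}}$ are $O(1+V_T)$.

Let $(x^0_t,z_t^0)$ be the deterministic closed loop with $\delta\equiv0$. For $t\ge n$, the deviation $d_t=x_t^0-\Pi z_t^s$ obeys
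\[
d_{t+1}=(A+BK)d_t-\Pi(z^s_{t+1}-z_t^s),
\]
and $z_t^0-z_t^s$ is linear in $d_t$. So $z_t^0$ is bounded and $\sum_{t\le T}\norm{z_t^0-\zeta_t}=O(1+V_T)$. The gradients of the costs are uniformly bounded on bounded sets. Thus the regret of $z^0$ is $O(1+V_T)$.

The difference $z_t-z_t^0$ is the output of a stable linear filter driven by $\delta$. By smoothness,
\[
\E L_t(z_t)\le L_t(z_t^0)+\nabla L_t(z_t^0)^\top\E[z_t-z_t^0]+\tfrac{l_z}2\E\norm{z_t-z_t^0}^2 .
\]
Summing over $t$ yields $\E\mathcal R_T\le c_2\big(1+V_T+\sum_{t=n}^T(\norm{\E\delta_t}+\E\norm{\delta_t}^2)\big)$. The claims follow from the properties of $\delta_t$ in Section~\ref{sec:algo}.
\end{proof}

The next bound, proved in Appendix~B, applies to all controllers, including those that know the laws and the costs.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:sys}--\ref{as:noise} hold. Suppose that $A$ has unstable eigenvalues, and let $\lambda_0$ be the smallest of their moduli. Let $P>0$ satisfy $p\,\Gamma_*(P)<\log\lambda_0$. Then, under any controller, predictions $\hat y_t$ computed from the same information as $u_t$ satisfy
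\begin{equation}\label{eq:predlower}
\liminf_{T\to\infty}\ \sup_{x_0}\frac1T\sum_{t<T}\E\norm{y_t-\hat y_t}^2\ge P.
\end{equation}
Moreover, for every constant cost $L_t\equiv L$, we have $\liminf_{T}\sup_{x_0}\E\mathcal R_T/T\ge\alpha_zP/2$.
\end{theorem}

Together, these results mark the exact boundary of sublinear regret.

\begin{theorem}\label{thm:iff}
Under Assumptions~\ref{as:sys}--\ref{as:noise}, the following are equivalent.
\begin{enumerate}
\item[(i)] Every unstable eigenvector is seen by a sensor with $h(\mu_i)=-\infty$.
\item[(ii)] Algorithm~1(b) satisfies $\E\mathcal R_T\le c_2(1+V_T)+o(T)$, uniformly in $x_0$ and in the cost sequence.
\item[(iii)] For some constant cost, some controller satisfies $\liminf_T\sup_{x_0}\E\mathcal R_T/T\le0$.
\item[(iv)] Under some controller, there are estimates $\hat e_t$, computed from the inputs and measurements up to time $t$, with $\sup_{x_0}\E\norm{\hat e_t-e_t}^2\to0$.
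\end{enumerate}
\end{theorem}
\begin{proof}
Under (i), Lemma~\ref{lem:cap} gives $\Gamma_*(P)=\infty$ for all $P>0$. So $\varepsilon_\infty=0$ by \eqref{eq:main}. Theorem~\ref{thm:regret} gives (ii), which implies (iii). Lemma~\ref{lem:learn} gives (iv) with $\hat e_t=\tilde y_t-C\hat x_t-Du_t$.

If (i) fails, then $\Gamma_*(P)\to0$ as $P\to0$ by Lemma~\ref{lem:cap}. Hence Theorem~\ref{thm:lower} applies for some $P>0$, and (iii) fails. Statement (iv) fails too. Otherwise the last $n$ noise estimates would, by observability, predict $y_t$ with vanishing error, contrary to \eqref{eq:predlower}.
\end{proof}

Condition (i) does not involve the size of the unstable eigenvalues or the variance of the noise. Statements (ii) and (iv) are the analogues for unstable systems of Theorem~2 and Lemma~3 in \cite{NM}.

\begin{remark}[Moving averages]
Let $p=1$, let $\sum_k\chi_k\lambda^k$ be the characteristic polynomial of $A$, and put $S_t=\sum_{k=0}^n\chi_ke_{t-n+k}$ for a two-sided noise sequence. The residual $s_t^w$ carries the same information as $S_{t-w+n},\dots,S_{t-1}$, and $e_t=S_t+C\xi_t$ by the Cayley--Hamilton theorem. So $e_t$ is a function of $S_t,S_{t-1},\dots$ exactly when $\varepsilon_\infty=0$. A finite moving average of centered i.i.d.\ variables of finite variance, with a zero outside the unit circle, therefore has a causal (nonlinear) inverse if and only if the variables have entropy $-\infty$.
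\end{remark}

\begin{remark}[Small process noise]
Suppose that a disturbance of mean square at most $\sigma_d^2$ is added to the state equation, and keep $j$ fixed in variant~(b). Then $\bar x_t-x_t$ and $s_t^{w_j}$ change by $O(\sigma_d)$ in $L^2$. So does $\delta_t$, because $g_j$ is Lipschitz. Under condition (i), the proof of Theorem~\ref{thm:regret} then shows that the regret per step, beyond the path length term, can be made arbitrarily small. One first chooses $j$ with $R_j$ small and then takes $\sigma_d$ small enough.
\end{remark}

\section{EXAMPLE -- A SCALAR UNSTABLE SYSTEM}\label{sec:example}
\subsection{Noise laws on both sides of the boundary}
Consider $x_{t+1}=2x_t+u_t$, $y_t=x_t$, with cost $L(z)=\norm z^2$. For Gaussian noise of variance $\sigma^2$, the capacity is $\frac12\log(1+P/\sigma^2)$. By Theorem~\ref{thm:lower}, the worst-case regret is asymptotically at least $3\sigma^2T$. The same bound holds for linear controllers under every law of variance $\sigma^2$, since their expected cost depends only on the first two moments.

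Now let the noise be zero with probability $0.01$ and Gaussian otherwise. Then $\dim\mu=0.99$, and Algorithm~1(a) has bounded regret, although it is never told which measurements are exact. The same holds for the centered Cantor law, which has no atoms.

The boundary also passes between laws that have densities. On $|x|<\exp(-1)$, consider
\[
f_2(x)=\frac1{2|x|\,|\log|x||^2},\qquad f_3(x)=\frac1{|x|\,|\log|x||^3}.
\]
The first has entropy $-\infty$ and permits sublinear regret. The second has finite entropy and forces linear regret.

\subsection{Comparison to control with an encoder}
The data rate theorems might suggest that $\Gamma_\mu(P)>\log2$ suffices for a regret of order $PT$. This is false, and the second term in \eqref{eq:main} is needed.

\begin{proposition}\label{prop:sharp}
For all $P,\Lambda>0$ there is a centered law $\mu$ of variance at most one with $\Gamma_\mu(P)\ge\Lambda$ such that, in the example above, every controller satisfies $\sup_{x_0}\E\mathcal R_T\ge 2^{-10}\exp(-2\Lambda)\,T$.
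\end{proposition}
\begin{proof}
Choose powers of two $a\le\min\{1/2,\sqrt P\}$ and $N\in[4\exp(2\Lambda),8\exp(2\Lambda))$. Let $\mu$ be the centered version of the density
\[
f(x)=\tfrac12+\tfrac N2\,\mathbf 1\{x\bmod a<a/N\},\qquad 0\le x<1.
\]
For $W$ uniform on $[0,a]$, the density of $W+e$ is at most one. Hence $\Gamma_\mu(P)\ge\int f\log f\ge\frac12\log(N/4)\ge\Lambda$.

For $s=2^{-k}$ with $k\ge1$, consider the overlap $\int\min\{f(x),f(x-s)\}\,dx$. It equals $1-s$ for $s\ge a$, by periodicity. It is at least $(1-s)/2$ for the $\log_2N$ values with $a/N\le s<a$. It is at least $1-sN/a$ for $s<a/N$. Since $\prod_{k\ge1}(1-2^{-k})\ge1/4$, the product of all these overlaps is at least $1/(16N)$.

Up to known terms, the controller observes $2^kx_0+e_k$ for $k<t$. The laws of these observations for the initial states $x_0$ and $x_0+2^{-t}$ thus overlap by at least $1/(16N)$. On equal observations, the two outputs $y_t$ differ by one. The two values of $\E y_t^2$ therefore sum to at least $1/(32N)$. Averaging over $x_0$ uniform on $[-1,1]$ gives $\E y_t^2\ge1/(128N)$ for every $t$.
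\end{proof}

\section{CONCLUSION}\label{sec:concl}
For a known linear system without process noise and with independent i.i.d.\ sensor noises of finite variance, the entropy of the noise decides whether instability forces linear regret. Behind this lies a bound on the estimation error in terms of sensor capacity that holds for every such noise law.

We have not optimized the exponent $\gamma$, and we claim neither computational efficiency nor a rate for variant~(b). Our condition for a constant noise term is only sufficient. An exact criterion for it remains open, as do the cases of correlated sensors and of noise that is dependent in time.

\section*{APPENDIX}
\setcounter{subsection}{0}
\subsection{Proof of Theorem~\ref{thm:est}}
Seen backwards in time, an error in the unstable modes shrinks through all scales. Each past measurement can therefore test it against the structure of the noise at a different scale, and the information in these tests adds up to at least a multiple of the capacity. This gives a filter that needs outside help only rarely. An entropy argument then removes the help.

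By scaling we may take $\sigma=1$. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $(A,C)$. The letter $c$ denotes positive constants of this kind, which may change from line to line. Choose coordinates with $A=\operatorname{diag}(A_u,A_s)$, where $A_u\in\R^{d\times d}$ carries exactly the unstable eigenvalues. Note that $\varepsilon_w\le\varepsilon_n\lesssim1$.

Call a map $\Phi$, possibly depending on an independent seed, \emph{equivariant} if $\Phi(v+\Ob_wx)=\Phi(v)+A^wx$ for all $v$ and $x$. Its error as an estimator of $A^wx$ is $\Phi(e_{[0:w-1]})$. The linear map that defines $\xi_w$ is equivariant. Hence $\Phi(e_{[0:w-1]})-\xi_w$ is a function of $s_w^w$ and the seed, and
\begin{equation}\label{eq:equiv}
\varepsilon_w\le\E\norm{\Phi(e_{[0:w-1]})}^2 .
\end{equation}
It thus suffices to construct good equivariant estimators. Least squares handles $A_s$.

\begin{lemma}\label{lem:ls}
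Let $\tilde x_w$ be the $A_s$-component of $A^w\Ob_w^\dagger e_{[0:w-1]}$. Then $\E\norm{\tilde x_w}^2\to0$. The convergence is exponential if $A_s$ is Schur.
\end{lemma}
\begin{proof}
We have $\E\norm{\tilde x_w}^2\le n\sup\{\norm{A_s^wx_s}^2:\norm{\Ob_wx}\le1\}$. By observability, $\norm{\Ob_wx}\le1$ implies $\sum_{t=0}^w\norm{A_s^tx_s}^2\lesssim1$. This settles the Schur case.

If the supremum did not tend to zero, a diagonal subsequence would give a square summable sequence $(b_k)_{k\ge0}$ with $b_0\ne0$ and $b_k=A_sb_{k+1}$. This sequence lies in the range of $A_s^n$. There, $A_s$ is invertible and all eigenvalues of its inverse have modulus at least one. So $b_k$ cannot tend to zero, a contradiction.
\end{proof}

This proves the theorem if $d=0$. From now on, let $d\ge1$.

\medskip\noindent\textit{1) Information at one scale.}
Fix $\tau\in(0,1/2]$ and let $E$ have law $\nu=\mu*\mathcal N(0,\tau^2)$, where $\mu$ is one of the $\mu_i$. Let $S$ be independent of $E$, with the logistic density $1/(4\cosh^2(x/2))$. A \emph{scale} is a number $r\in\{2^j:j\in\mathbb Z\}$. Let $f_r$ be the density of $E+rS$, and put
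\[
J(r)=\int f_r'^2/f_r,\qquad b(r)=r^2J(r).
\]

\begin{lemma}\label{lem:score}
The function $J$ is nonincreasing, $0<J\le\tau^{-2}$, and
\begin{equation}\label{eq:debruijn}
\Gamma_\nu(r^2)\lesssim1+\sum_{\text{scales }r'<r}b(r').
\end{equation}
For each scale $r$ there is a function $\psi_r$ with $|\psi_r|\le1/r$ such that, for $|\delta|\le r$,
\begin{equation}\label{eq:score}
\E\psi_r(E+\delta)^2\le3J(r),\qquad |\E\psi_r(E+\delta)-J(r)\delta|\le J(r/2)\,\delta^2/r .
\end{equation}
\end{lemma}
\begin{proof}
The logistic density has logarithmic derivative bounded by one. Hence $|f_r'|\le f_r/r$ and
\begin{equation}\label{eq:loglip}
|\log f_r(x-\delta)-\log f_r(x)|\le|\delta|/r .
\end{equation}
The characteristic function of $S$ is $\pi\vartheta/\sinh(\pi\vartheta)$. That of a variable $Q$ with density $q(x)=1/(\pi\cosh x)$ is $1/\cosh(\pi\vartheta/2)$. So $S$ has the law of the independent sum $S/2+Q$. It follows that $f_r=f_{r/2}*q_r$, where $q_r$ is the density of $rQ$. Thus $J$ is nonincreasing. The Gaussian factor in $\nu$ gives $J\le\tau^{-2}$.

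For $u,v>0$ and $t=\log(u/v)$, we have $(u-v)t=t\coth(t/4)(\sqrt u-\sqrt v)^2\le(4+|t|)(\sqrt u-\sqrt v)^2$. Also $\int(\sqrt{f_r(\cdot-\delta)}-\sqrt{f_r})^2\le\delta^2J(r)/4$. With \eqref{eq:loglip}, these give
\[
\mathrm{KL}(f_r(\cdot-\delta)\|f_r)\le(4+|\delta|/r)\,\delta^2J(r)/4 .
\]
Therefore
\[
h(f_{2r})-h(f_r)=I(Q;E+rS+2rQ)\le\E\,\mathrm{KL}(f_r(\cdot-2rQ)\|f_r)\lesssim b(r).
\]
Telescoping and \eqref{eq:cont} yield $h(f_r)-h(\nu)\lesssim\sum_{r'<r}b(r')$. For independent $W$ with $\E W^2\le r^2$,
\[
I(W;W+E)\le h(W+E+rS)-h(\nu)\le I(W;W+rS)+h(f_r)-h(\nu).
\]
The Gaussian maximum entropy bound gives $I(W;W+rS)\lesssim1$. This proves \eqref{eq:debruijn}.

Let $\varphi=-f_r'/f_r$ and $\psi_r(x)=\E\varphi(x+rS)$. By Jensen's inequality and \eqref{eq:loglip}, $\E\psi_r(E+\delta)^2\le\int\varphi^2f_r(\cdot-\delta)\le3J(r)$. The mean $g(\delta)=\int\varphi f_r(\cdot-\delta)$ satisfies $g(0)=0$ and $g'(0)=J(r)$. Since $|q'|\le q$, we have $|f_r''|\le r^{-1}|f'_{r/2}|*q_r$. The Cauchy--Schwarz inequality gives
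\[
f_r''^2\le r^{-2}\big((f_{r/2}'^2/f_{r/2})*q_r\big)f_r ,
\]
so $\int f_r''^2/f_r\le J(r/2)/r^2$. A second application gives $|g''(\delta)|\le\sqrt{3J(r)J(r/2)}/r\le2J(r/2)/r$ for $|\delta|\le r$. Taylor's formula completes \eqref{eq:score}.
\end{proof}

\noindent\textit{2) Sharing the scales among the modes.}
Let $O_i\in\R^{d\times d}$ be the observability matrix of $A_u$ from sensor $i$. Let $\mathcal I$ be a set of sensors with $O_i\ne0$ whose stacked matrix $O$ has full column rank. There are finitely many such sets, so constants can be chosen independently of $\mathcal I$.

Put $F=A_u^{5d}$. By the Cayley--Hamilton theorem, $O_iF=GO_i$, where $G$ is the $5d$-th power of the companion matrix of $A_u$. Fix $\theta\in(0,1)$ with $\norm{F^{-k}},\norm{G^{-k}}\lesssim\theta^k$. We study the observations
\begin{equation}\label{eq:lifted}
Y_k=OX_k+E_k,\qquad X_k=F^kX_0,
\end{equation}
where all noise entries are independent and those of sensor $i$ have law $\nu_i=\mu_i*\mathcal N(0,\tau^2)$. We write $J_i$, $b_i$ and $\psi_{i,r}$ for the objects of Lemma~\ref{lem:score}.

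For $\Sigma\succ0$, $i\in\mathcal I$ and $j\ge1$, let $\rho_{ij}=\norm{O_iF^{-j}\Sigma^{1/2}}_F$. Let $r_{ij}$ be the smallest scale that is at least $\rho_{ij}$. Define
\begin{equation}\label{eq:M}
M(\Sigma)=\sum_{i\in\mathcal I}\sum_{j\ge1}J_i(r_{ij})\,(O_iF^{-j})^\top O_iF^{-j}\succ0 .
\end{equation}

\begin{lemma}\label{lem:ellipsoid}
There is $c_0>0$, depending only on $(A,C)$, with the following property. Suppose that
\begin{equation}\label{eq:hyp}
0<P\le1,\qquad\Lambda\ge1,\qquad\Gamma_{\nu_i}(P)\ge c_0\Lambda\quad\text{for all }i\in\mathcal I .
\end{equation}
Then there is $\Sigma\succ0$ with $\norm\Sigma\lesssim P$, $\norm{\Sigma^{-1}}\lesssim\tau^{-2}$ and
\begin{equation}\label{eq:fixed}
\tfrac\Lambda2\Sigma^{-1}\preceq M(\Sigma)\preceq\Lambda\Sigma^{-1},\qquad\sum_{i,j}\big(b_i(r_{ij})+b_i(r_{ij}/2)\big)\lesssim\Lambda .
\end{equation}
\end{lemma}
\begin{proof}
For any $\Sigma$, the relation $O_iF=GO_i$ gives $\rho_{i,j+1}\ge\rho_{ij}/\norm G$ and $\rho_{i,j+k}\lesssim\theta^k\rho_{ij}$. Put $\bar r_i=\max_j r_{ij}$. The second inequality shows that each scale occurs only a bounded number of times among $r_{i1},r_{i2},\dots$, and that $r_{ij}\to0$. The first then shows that each scale $r\le\bar r_i$ has an index $j$ with $r/\norm G\le r_{ij}\le r$. For this index, $b_i(r)\le\norm G^2b_i(r_{ij})$ because $J_i$ is nonincreasing. Each index serves a bounded number of scales. Hence
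\begin{equation}\label{eq:cover}
\sum_jb_i(r_{ij}/2)\lesssim\sum_{\text{scales }r\le\bar r_i}b_i(r)\lesssim\sum_jb_i(r_{ij}).
\end{equation}

Call $\Sigma$ \emph{admissible} if $M(\Sigma)\preceq\Lambda\Sigma^{-1}$. In that case,
\[
\sum_{i,j}b_i(r_{ij})\le4\sum_{i,j}J_i(r_{ij})\rho_{ij}^2=4\operatorname{tr}(M(\Sigma)\Sigma)\le4d\Lambda .
\]
With \eqref{eq:cover}, this gives the last bound in \eqref{eq:fixed}. By \eqref{eq:debruijn}, it also gives $\Gamma_{\nu_i}(\bar r_i^2)<c_0\Lambda$ if $c_0$ is large enough. Then \eqref{eq:hyp} forces $\rho_{i1}^2\le\bar r_i^2<P$ for all $i\in\mathcal I$. Since $OF^{-1}$ has full column rank, every admissible $\Sigma$ satisfies $\norm\Sigma\lesssim P$.

We always have $\norm{M(\Sigma)}\lesssim\tau^{-2}$, so $\Sigma_0=c\tau^2I$ is admissible for a suitable $c$. The map $\Sigma\mapsto\Lambda M(\Sigma)^{-1}$ preserves the semidefinite order, because each $J_i$ is nonincreasing. Its iterates therefore satisfy $\Sigma_0\preceq\Sigma_1\preceq\cdots$, which means that they are all admissible. They are thus bounded and converge to a positive definite matrix. Choose $k$ with $\Sigma_{k+1}\preceq2\Sigma_k$ and take $\Sigma=\Sigma_k$.
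\end{proof}

Assume \eqref{eq:hyp} and fix this $\Sigma$. The terms of \eqref{eq:M} with $j>k_0$ have total norm $\lesssim\tau^{-2}\theta^{2k_0}$, and $\norm\Sigma\lesssim1$. So for some integer $k_0$ with $1\le k_0\lesssim\log(1/\tau)$, the sum $M$ of the terms with $j\le k_0$ satisfies
\[
\tfrac\Lambda4\Sigma^{-1}\preceq M\preceq\Lambda\Sigma^{-1}.
\]
Put $\norm x_*=\norm{\Sigma^{-1/2}x}$. From $F^\top MF\preceq\norm G^2M$ we obtain $\norm{Fx}_*\le\beta\norm x_*$ with $\beta=2\norm G$.

\medskip\noindent\textit{3) Improving a good guess.}
For $k>k_0$ and $q\in\R^d$, define
\[
\Psi_k(q)=q+M^{-1}\sum\phi\,\psi_{i,r_{ij}}(Y-\phi^\top q).
\]
The sum runs over $i\in\mathcal I$, over $1\le j\le k_0$, and over the $d$ rows $\phi^\top$ of $O_iF^{-j}$. In each term, $Y=\phi^\top X_k+E$ is the corresponding entry of $Y_{k-j}$.

\begin{lemma}\label{lem:refine}
There is $\kappa\in(0,1]$, depending only on $(A,C)$, such that for deterministic $X_k$ and $q$ with $\norm{X_k-q}_*\le\kappa$,
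\[
\Pr\big(\norm{\Psi_k(q)-X_k}_*>\kappa/(2\beta)\big)\lesssim\exp(-c\Lambda).
\]
\end{lemma}
\begin{proof}
Let $\Delta=X_k-q$ and
\[
U=\sum\Sigma^{1/2}\phi\,\big(\psi_{i,r_{ij}}(E+\phi^\top\Delta)-J_i(r_{ij})\phi^\top\Delta\big).
\]
Then $\Sigma^{-1/2}(\Psi_k(q)-X_k)=(\Sigma^{1/2}M\Sigma^{1/2})^{-1}U$, and this vector has norm at most $4\norm U/\Lambda$. In each term, $\norm{\Sigma^{1/2}\phi}\le r_{ij}$ and $|\phi^\top\Delta|\le\kappa r_{ij}$. By \eqref{eq:score} and \eqref{eq:fixed},
\[
\norm{\E U}\le4d\kappa^2\sum_{i,j}b_i(r_{ij}/2)\lesssim\kappa^2\Lambda .
\]
Fix $\kappa$ so small that $\norm{\E U}\le\kappa\Lambda/(16\beta)$. The centered summands of $U$ are independent and have norm at most two. Their total variance is at most $3d\sum_{i,j}b_i(r_{ij})\lesssim\Lambda$. Bernstein's inequality, applied to each coordinate, gives $\Pr(\norm{U-\E U}>\kappa\Lambda/(16\beta))\le2d\exp(-c\Lambda)$.
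\end{proof}

\noindent\textit{4) Doing without the guess.}

\begin{lemma}\label{lem:helper}
Assume \eqref{eq:hyp} and let $\ell,N\ge1$ be integers. For some $k\le k_0+N\ell$, there is an estimator of $X_k$ from $Y_0,\dots,Y_{k-1}$, equivariant for \eqref{eq:lifted}, whose error is $\lesssim\sqrt P$ except with probability $\lesssim\eta$, where
\begin{equation}\label{eq:eta}
\eta=\ell\exp(-c\Lambda)+\frac{\log(1/\tau)}N+\frac{\theta^{2\ell}}P .
\end{equation}
\end{lemma}
\begin{proof}
Subtract $OF^kO^\dagger Y_0$ from each $Y_k$ with $k\ge1$. The new observations do not depend on the original $X_0$. They satisfy \eqref{eq:lifted} with the random initial state $X_0=-O^\dagger E_0$, which is independent of $E_1,E_2,\dots$. Any estimator in this model becomes an equivariant estimator with the same error once $F^kO^\dagger Y_0$ is added back. We work in this model and write $\mathcal Y_k=Y_{[1:k-1]}$.

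Let $[\cdot]$ denote rounding to the lattice $(\kappa/\sqrt d)\Sigma^{1/2}\mathbb Z^d$, so that $\norm{[x]-x}_*\le\kappa/2$. We define an auxiliary sequence that has access to the state. Start with $q_{k_1}=[X_{k_1}]$, where $k_1=k_0+1$, and set
\[
q_{k+1}=\begin{cases}[F\Psi_k(q_k)]&\text{if }\norm{[F\Psi_k(q_k)]-X_{k+1}}_*\le\kappa,\\ [X_{k+1}]&\text{otherwise.}\end{cases}
\]
Then $\norm{q_k-X_k}_*\le\kappa$ for all $k\ge k_1$. The first case occurs whenever $\norm{\Psi_k(q_k)-X_k}_*\le\kappa/(2\beta)$.

Given $X_0$, the point $q_k$ belongs to a fixed set of boundedly many lattice points. By Lemma~\ref{lem:refine} and a union bound over this set, the second case has probability $\lesssim\exp(-c\Lambda)$. In both cases $\norm{q_{k+1}-Fq_k}_*\le(1+\beta)\kappa$, so $q_{k+1}$ takes boundedly many values given $q_k$. Fano's inequality yields, with a smaller $c$,
\[
H(q_{k+1}\mid q_k,\mathcal Y_k)\le\eta_0,\qquad\text{where }\eta_0\lesssim\exp(-c\Lambda).
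\]

Put $H_k=H(q_k\mid\mathcal Y_k)$ and $I_k=I(q_k;Y_{[k:k+\ell-1]}\mid\mathcal Y_k)$. The estimate $FO^\dagger Y_{k_1-1}$ of $X_{k_1}$ has bounded mean square error. The integer lattice coordinates of $q_{k_1}-[FO^\dagger Y_{k_1-1}]$ thus have second moment $\lesssim\tau^{-2}$, which implies $H_{k_1}\lesssim\log(1/\tau)$. By the chain rule,
\[
H_{k+\ell}\le H(q_k\mid\mathcal Y_{k+\ell})+\ell\eta_0=H_k-I_k+\ell\eta_0 .
\]
Sum this over $k=k_1,k_1+\ell,\dots,k_1+(N-1)\ell$. As entropies are nonnegative, one of these $k$ satisfies
\begin{equation}\label{eq:Ik}
I_k\le\ell\eta_0+H_{k_1}/N .
\end{equation}

Fix this $k$. Our estimator $\hat X$ is a fresh sample from the conditional law of $q_k$ given $\mathcal Y_k$. It uses only $\mathcal Y_k$ and a seed. The relative entropy of the law of $(q_k,\mathcal Y_{k+\ell})$ with respect to that of $(\hat X,\mathcal Y_{k+\ell})$ equals $I_k$. Since relative entropy dominates the squared Hellinger distance, every measurable set $\mathcal B$ satisfies
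\begin{equation}\label{eq:hell}
\Pr((\hat X,\mathcal Y_{k+\ell})\in\mathcal B)\le2\Pr((q_k,\mathcal Y_{k+\ell})\in\mathcal B)+2I_k .
\end{equation}

By instability, later observations locate $X_k$ accurately. Indeed, $\check X=F^{1-\ell}O^\dagger Y_{k+\ell-1}$ satisfies $\Pr(\norm{\check X-X_k}>\sqrt P)\lesssim\theta^{2\ell}/P$. We also have $\norm{q_k-X_k}\le\norm\Sigma^{1/2}$. Apply \eqref{eq:hell} to the set on which the first argument is farther than $\norm\Sigma^{1/2}+\sqrt P$ from $\check X$. This gives
\[
\Pr\big(\norm{\hat X-X_k}>\norm\Sigma^{1/2}+2\sqrt P\big)\lesssim I_k+\theta^{2\ell}/P .
\]
The claim follows from \eqref{eq:Ik} and $\norm\Sigma\lesssim P$.
\end{proof}

\noindent\textit{5) Mean square error for the full system.}
Take $k$ and $\eta$ from Lemma~\ref{lem:helper}. Let $w=w'+5dk$ with $w'\ge n$, and put $\omega^2=\sum_{j=0}^{5dk}\E\norm{A_s^j\tilde x_{w'}}^2$. We claim that
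\begin{equation}\label{eq:final}
\varepsilon_w\lesssim P+\eta^2+\omega^2/(\eta^3\tau^2).
\end{equation}
We may assume $\eta\le1$. Consider the following estimator.

Estimate the $A_s$-component by least squares from the first $w'$ measurements, and subtract its free response from the others. The mean square error of this component at time $w$ is at most $\omega^2$. The other measurements now consist of a free response of $A_u$, the noise, and a perturbation vector $a$. This vector is independent of the noise in these measurements, and $\E\norm a^2\lesssim\omega^2$.

Keep the sensors in $\mathcal I$ and add independent $\mathcal N(0,\tau^2)$ variables to all entries. Cut the data into blocks of $d$ time steps, and assign the blocks cyclically to five groups. Apart from $a$, each group has the form \eqref{eq:lifted}. In each group, apply Lemma~\ref{lem:helper} and use a fixed power of $A_u$ to obtain an estimate of the $A_u$-component at time $w$. Project it onto the ball of radius $\eta^{-1/2}$ around the linear estimate computed from the last block of that group. Return the coordinatewise median of the five results. The whole construction is equivariant.

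Condition on $a$. The five errors are then independent, and each linear estimate has mean square error $\lesssim1+\norm a^2$. Suppose first that $\norm a\le\eta\tau$. Because of the added Gaussian noise, the shift by $a$ changes the law of the data by at most $\eta$ in total variation. The true state lies in a given ball except with probability $\lesssim\eta$, and then the projection does not increase the error. The projected error also never exceeds $\eta^{-1/2}$ plus the error of the linear estimate. Consequently, for $R$ above a constant multiple of $\sqrt P$, each of the five errors exceeds $R$ with probability $\lesssim\min\{\eta,R^{-2}\}$.

A coordinate of the median errs by more than $R$ only if three groups do. Its mean square error is therefore
\[
\lesssim P+\int_0^\infty R\min\{\eta,R^{-2}\}^3\,dR\lesssim P+\eta^2 .
\]
If instead $\norm a>\eta\tau$, the conditional mean square error is $\lesssim\eta^{-1}+\norm a^2\lesssim\norm a^2/(\eta^3\tau^2)$. Averaging over $a$ and using \eqref{eq:equiv} proves \eqref{eq:final}.

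\medskip\noindent\textit{6) Proof of (i).}
If $P>1$ or $\Gamma_*(P)<2c_0$, then \eqref{eq:main} follows from $\varepsilon_\infty\lesssim1$. Otherwise, take any finite $\Lambda$ with $1\le\Lambda\le\Gamma_*(P)/(2c_0)$. Let $\mathcal I$ consist of the sensors with $O_i\ne0$ and $\Gamma_{\mu_i}(P)\ge2c_0\Lambda$. Every unstable eigenvector is seen by one of them, so $O$ has full column rank by the Hautus test.

By lower semicontinuity of mutual information, \eqref{eq:hyp} holds for small $\tau$. It remains true with $P'=\max\{P,\exp(-\Lambda)\}$ in place of $P$. Use $P'$, $\ell=\lceil\Lambda/\log(1/\theta)\rceil$ and a large $N$ in \eqref{eq:eta}. Then $\eta\lesssim\exp(-c\Lambda)$. Now let $w'\to\infty$ with everything else fixed. By Lemma~\ref{lem:ls}, $\omega\to0$. Hence \eqref{eq:final} gives $\varepsilon_\infty\lesssim P+\exp(-c\Lambda)$. Letting $\Lambda$ increase to $\Gamma_*(P)/(2c_0)$ proves \eqref{eq:main}.

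\medskip\noindent\textit{7) Proof of (ii).}
Here constants may also depend on the laws. Let $\mathcal I$ consist of the sensors with $O_i\ne0$ and $\dim\mu_i<1$. Again $O$ has full column rank. For $e\sim\mu_i$, conditioning on $\lfloor e/\tau\rfloor$ gives
\[
h(\nu_i)\le H(\lfloor e/\tau\rfloor)+\log\tau+O(1).
\]
So there is $s>0$ with $h(\nu_i)\le s\log\tau$ for all $i\in\mathcal I$ and all small $\tau$. By Lemma~\ref{lem:cap}, condition \eqref{eq:hyp} then holds with $P=\tau^s$ and $\Lambda=s\log(1/\tau)/(2c_0)$.

For large $w$, take $\tau=w^{-b}$, with $b$ fixed so large that $P\le w^{-2}$ and that $\exp(-c\Lambda)\le w^{-1}$ in \eqref{eq:eta}. Take $\ell=O(\log w)$ with $\theta^{2\ell}/P\le w^{-1}$, and $N=\lceil w^{2/3}\rceil$. Then $\eta$ is of order $w^{-2/3}\log w$, and $w'=w-5dk\ge w/2$. Since $A_s$ is Schur, $\omega$ is exponentially small in $w$. Thus \eqref{eq:final} gives $\varepsilon_w=O(w^{-4/3}\log^2w)$, which is summable. \qed

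\subsection{Proof of Theorem~\ref{thm:lower}}
Let $v$ attain the minimum in $\Gamma_*(P)$, and let $\mathcal V$ be the real span of its real and imaginary parts. This subspace is invariant under $A$, and $|\det(A|_{\mathcal V})|\ge\lambda_0$. Draw $x_0$ uniformly from the unit ball of $\mathcal V$. Put
\[
Y_t=CA^tx_0+e_t,\qquad W_t=CA^tx_0-\E[CA^tx_0\mid Y_{[0:t-1]}].
\]
By induction, $u_t$, $\hat y_t$ and $y_t-CA^tx_0$ are functions of $Y_{[0:t-1]}$ and the seed. Hence $\E\norm{y_t-\hat y_t}^2\ge\E\norm{W_t}^2$.

By \eqref{eq:deadbeat}, $A^Tx_0$ can be estimated from $Y_{[0:T-1]}$ with bounded mean square error. With differential entropies taken on $\mathcal V$, this implies
\[
I(x_0;Y_{[0:T-1]})\ge h(A^Tx_0)-O(1)\ge T\log\lambda_0-O(1).
\]
On the other hand, $W_{t,i}=0$ unless sensor $i$ sees $v$. Since the noise entries are independent,
\[
I(x_0;Y_t\mid Y_{[0:t-1]})\le I(W_t;W_t+e_t)\le\sum_{i:\,C_iv\ne0}\Gamma_{\mu_i}(\E\norm{W_t}^2).
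\]
If $\frac1T\sum_{t<T}\E\norm{W_t}^2\le P$, the chain rule and concavity give $I(x_0;Y_{[0:T-1]})\le Tp\,\Gamma_*(P)$. This is impossible for large $T$, which proves \eqref{eq:predlower}.

Now let $L$ be a constant cost with optimal steady state $\zeta$. As $\nabla L(\zeta)$ is orthogonal to $\mathcal Z$, the linear form $(x,u)\mapsto\nabla L(\zeta)^\top(u,Cx+Du)$ vanishes whenever $Ax+Bu=x$. It therefore equals $g^\top(Ax+Bu-x)$ for some vector $g$. With $Q_T=\sum_{t=0}^T\norm{z_t-\zeta}^2$, strong convexity gives
\[
\mathcal R_T\ge\tfrac{\alpha_z}2Q_T+g^\top(x_{T+1}-x_0).
\]
By observability, $\norm{x_{T+1}-\Pi\zeta}=O(\sqrt{Q_T})$ for $T\ge n$. So for every $\alpha<\alpha_z$, we have $\mathcal R_T\ge\frac\alpha2Q_T-O(1)$. Apply \eqref{eq:predlower} with $\hat y_t$ equal to the output part of $\zeta$, and let $\alpha\to\alpha_z$. \qed

\end{document}
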